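\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,url}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\od{\stackrel{\mathrm{def}}{=}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Sph{\mathbb{S}^1}
\def\supp{\operatorname{supp}}
\def\dist{\operatorname{dist}}
\newcommand{\sg}[1]{^{\langle #1\rangle}}

\begin{document}

\begin{center}
{\large\bf Pattern retrieval in binary symmetric threshold-linear networks\\ and the error of the place field decoder}
\medskip

{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The stable fixed points of a symmetric threshold-linear network with binary synapses correspond to the maximal cliques of a graph. We ask which pattern such a network retrieves from a given cue. First we prove that, in an explicit parameter range containing the standard values, a clique cue of sufficient amplitude is completed to a pattern that contains it, whatever the graph. We then find the asymptotic error of the place field decoder of Curto and Morrison, for $n$ independent, uniformly placed circular fields of fixed radius $r$ and any fixed binary channel whose two error probabilities sum to less than one. At positions more than $3r$ from the walls, the error has order $n^{-1/2}$ if there are no false positives. Any positive rate of false positives changes the order to $n^{-1/3}$, with an explicit non-Gaussian limit law that does not depend on the synaptic strengths. At distances between $r$ and $3r$ from a wall, a small false positive rate $\beta$ causes a bias of order $\beta^{2/3}$ that persists as $n\to\infty$. The proofs for the decoder show that, outside a thin boundary layer, the dynamics carry out a greedy clique algorithm.
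\end{abstract}

\begin{footnotesize}
\tableofcontents
\end{footnotesize}

\pagebreak

\section{Introduction}

This paper is about the trajectories of the threshold-linear network
\begin{equation}\label{eq:network}
\frac{dx_i}{dt}=-x_i+\left[\sum_{j=1}^n W_{ij}x_j+\theta\right]_+,\quad i\in[n],
\end{equation}
where $[n]=\{1,\dots,n\}$, $x_i\ge0$ is the firing rate of neuron $i$, and $[y]_+=\max\{0,y\}$. The weights come from a simple graph $G$ on $[n]$:
\begin{equation}\label{eq:W}
W_{ij}=\begin{cases}0&\text{if } i=j,\\ -1+\varepsilon&\text{if } (ij)\in G,\\ -1-\delta&\text{otherwise.}\end{cases}
\end{equation}
Throughout, $0<\varepsilon<1$, $\delta>0$ and $\theta>0$ are fixed.

Curto and Morrison \cite{CM} proved that the stable fixed points of this network are supported exactly on the maximal cliques of $G$. They proposed it as a mechanism for pattern completion, and showed in simulations that it corrects errors in place field codes. A list of stable fixed points does not tell us which one is reached from a given initial condition, however, and there may be a great many to choose from. For $n$ random place fields, $G$ is a random geometric graph, and Yamaji \cite{Yamaji} showed that it has $\exp(\Omega(n^{1/3}))$ maximal cliques with high probability. {\it Which of these patterns does the network retrieve, and how far is it from the one that was sent?}

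Most of the theory of these networks concerns permitted sets and fixed points \cite{XHS,HSS,CGM,Geneson}. The closest work on retrieval that we know is that of He and Li \cite{HeLi}, who certify subsets of basins of attraction by semidefinite programming, and give polyhedral ones when $G$ is a path. Error correction has been proved for Hopfield networks with specially designed weights \cite{HillarTran,CF}. For networks with a smooth continuous attractor, Pouget, Deneve, Latham and Zhang \cite{PZDL,DLP} used linearization at small noise to show that decoding can come close to maximum likelihood. In the place field decoder, by contrast, the cue has a linear number of wrong bits and lies far from all fixed points. To our knowledge, it was not previously known whether the decoding error tends to zero.

In this paper we prove a completion theorem that holds on every graph, and then determine the asymptotic error of the decoder. These results, Theorems~\ref{thm:completion}--\ref{thm:wall}, are stated below. Section~\ref{sec:prelim} fixes notation and recalls the energy function. Section~\ref{sec:retrieval} gives conditions on a graph and a cue that identify the retrieved pattern up to a small set of neurons. In Section~\ref{sec:geometry} we use them to find the shape of the pattern retrieved by the decoder. The main theorems are proved in Section~\ref{sec:proofs}, with two side calculations left to the Appendix.

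\subsection{Cues and retrieved patterns}\label{sec:cues}

For a {\it cue} $S\subseteq[n]$, let $1_S\in\RR^n$ be its indicator vector. Unless we say otherwise, the network starts at $x(0)=1_S$. Every limit point $x^*$ of the trajectory is a nonzero fixed point (see Section~\ref{sec:energy}), and we call
$$\tau=\supp(x^*)=\{i\mid x_i^*>0\}$$
the {\it retrieved pattern}. For each graph and initial condition we fix one limit point. Our results hold for any such choice, and we do not need to assume that $x^*$ is stable.

\subsection{The place field decoder}\label{sec:decoder}

Let $Q=[0,1]^2$, fix $0<r<1/6$, and write $B(c,r)$ for the closed disk with center $c$ and radius $r$. Neuron $i$ has place field $B(c_i,r)$, where $c_1,\dots,c_n$ are independent uniform points of $Q$. Two neurons are adjacent in $G$ when their fields meet, that is, when $\|c_i-c_j\|\le 2r$. A position $p\in Q$ has the codeword
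$$\sigma=\{i\mid c_i\in D\},\qquad D\od B(p,r).$$
A noisy channel produces the cue $S$. Independently, each $i\in\sigma$ belongs to $S$ with probability $\alpha$, and each $i\notin\sigma$ with probability $\beta$. Thus $1-\alpha$ is the false negative rate and $\beta$ is the false positive rate. We assume $0\le\beta<\alpha\le1$; when $\alpha=\beta$, the cue carries no information about $p$. The network retrieves a pattern $\tau$, and the decoded position is
$$\hat p\od\frac1{|\tau|}\sum_{i\in\tau}c_i.$$

This is the decoder of \cite[Section 1.3]{CM}, except that the centers there were sampled so as to force coverage of $Q$. The simulations in \cite{CM} used $n=200$, $r=0.15$, and the standard parameters $\varepsilon=1/4$, $\delta=1/2$, $\theta=1$.

\subsection{Summary of main results}

Our first result concerns a cue that is part of one or more stored patterns. The danger is that, while the possible completions compete with each other, inhibition drops far enough to let an unrelated pattern take over. We rule this out under a condition that does not involve $G$ or $n$.

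\begin{theorem}[Completion of clique cues]\label{thm:completion}
Suppose that
\begin{equation}\label{eq:param}
7(\varepsilon+\delta)^2\ge 8\varepsilon(1+\varepsilon+\delta).
\end{equation}
Let $G$ be any graph, let $S$ be a nonempty clique, and let $x(0)=u_01_S$ with $u_0\ge\theta/((1-\varepsilon)|S|+\varepsilon)$. Then $x_j(t)=0$ for all $t\geq 0$ whenever $S\cup\{j\}$ is not a clique, and the retrieved pattern contains $S$. If $S$ lies in only one maximal clique, then that clique is retrieved.
\end{theorem}

\noindent Condition~\eqref{eq:param} holds for the standard parameters, and for every $\varepsilon$ when $\delta\ge4/5$. The binary cue $u_0=1$ is allowed whenever $\theta\le1$. We do not know whether some condition like~\eqref{eq:param} is necessary.

The remaining theorems are about the decoder of Section~\ref{sec:decoder}, and they hold for all $\varepsilon,\delta,\theta$. We write $y\sg{\gamma}=\operatorname{sgn}(y)|y|^\gamma$ for a signed power, $\Rightarrow$ for convergence in distribution, and $d\omega$ for arc length on the unit circle $\Sph$. Let $Z$ be the continuous centered Gaussian process on $\Sph$ with
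\begin{equation}\label{eq:cov}
\EE\, Z(\omega)Z(\omega')=2\Phi(\|\omega-\omega'\|)-2\Phi(\|\omega+\omega'\|),
\end{equation}
where $\Phi(t)$ is the area common to two disks of radius $2$ with centers $t$ apart. In other words, $Z(\omega)$ is the mass that planar white noise assigns to $B(\omega,2)$, minus the mass it assigns to $B(-\omega,2)$. The following is our main result.

\begin{theorem}[Cube-root law]\label{thm:cube}
Fix $0<\beta<\alpha\le1$ and $p$ with $\dist(p,\partial Q)>3r$, and let
$$\chi=\frac14\left(\frac{9r\beta}{(\alpha-\beta)^2}\right)^{1/3}.$$
As $n\to\infty$, the position error and the number of wrong bits satisfy
$$n^{1/3}(\hat p-p)\Rightarrow\frac{\chi}{\pi}\int_{\Sph}Z(\omega)\sg{2/3}\,\omega\,d\omega,
\qquad n^{-2/3}\,|\tau\triangle\sigma|\Rightarrow r\chi\int_{\Sph}|Z(\omega)|^{2/3}d\omega.$$
The first limit is almost surely nonzero, and it is not Gaussian.
\end{theorem}

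\noindent Away from the walls, then, the decoder succeeds however small the gap $\alpha-\beta$ is. It reduces the number of wrong bits from order $n$ to order $n^{2/3}$. Since $\varepsilon$, $\delta$ and $\theta$ do not appear in the limits, no fixed choice of them improves the leading term. The exponent $1/3$ is due to the false positives, as the next result shows.

\begin{theorem}[No false positives]\label{thm:erasure}
Fix $\beta=0<\alpha\le1$ and $p$ with $\dist(p,\partial Q)>r$. Then $\sqrt n(\hat p-p)$ converges in distribution to a centered Gaussian vector with covariance matrix $I/(4\pi)$.
\end{theorem}

\noindent This is also the limit law for the centroid of the uncorrupted codeword, so false negatives alone cost nothing to leading order. Near a wall, on the other hand, even rare false positives cause an error that does not go away.

\begin{theorem}[Wall bias]\label{thm:wall}
Fix $0<\alpha\le 1$ and $p$ with $r<\dist(p,\partial Q)<3r$. Let $w(c)$ be the area of $B(c,2r)\setminus Q$, and let
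$$v(p)=\frac1{4\pi}\left(\frac{9}{r\alpha^2}\right)^{1/3}\int_{\Sph}\big(w(p-r\omega)-w(p+r\omega)\big)\sg{2/3}\,\omega\,d\omega.$$
Then for every $s>0$,
$$\lim_{\beta\downarrow0}\ \limsup_{n\to\infty}\ \PP\left(\|\beta^{-2/3}(\hat p-p)-v(p)\|>s\right)=0.$$
The vector $v(p)$ has a strictly positive component in the direction away from the nearest wall. In particular, for every sufficiently small fixed $\beta>0$, $\hat p$ does not converge to $p$ in probability.
\end{theorem}

\noindent For $r=0.15$, the positions in Theorem~\ref{thm:wall} fill 48\% of the box, and those in Theorem~\ref{thm:cube} fill 1\%. We do not treat positions within $r$ of a wall, where even the centroid of the uncorrupted codeword is biased. Neither the slow rate nor the bias is forced by the channel (see Remark~\ref{rem:better}).

Here is an informal account of where the exponents come from. Let $N_i$ be the number of other neurons in the cue that are not adjacent to $i$. At first the cue inhibits every neuron. As it fades, neurons switch on in increasing order of $N_i$, and those already on lock out their non-neighbors. This is a greedy clique algorithm. A center at distance $t$ outside $D$ is non-adjacent to a cap on the far side of $D$, which raises $N_i$ by about $nt^{3/2}$. False positives perturb $N_i$ by about $\sqrt n$ in the interior, and by about $n\beta$ near a wall. Equating these gives $t\approx n^{-1/3}$ and $t\approx\beta^{2/3}$.

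The idea that decaying inhibition releases neurons in order of their input appears in \cite{AIL}, and Jagota \cite{Jagota} showed that discrete Hopfield dynamics can emulate greedy clique algorithms. Our task is to prove that the continuous system~\eqref{eq:network} follows the greedy order closely enough, and that it never undoes its choices afterwards. This is the content of Proposition~\ref{prop:retrieval}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Two distinct neurons are {\it rivals} if they are not adjacent in $G$. Let $R(i)$ be the set of rivals of $i$, let $R(A)=\bigcup_{i\in A}R(i)$, and let $H$ be the symmetric matrix with $(Hx)_i=\sum_{j\in R(i)}x_j$. The {\it score} of neuron $i$ is
$$N_i\od|S\cap R(i)|.$$
We set $a=1-\varepsilon$ and $b=\varepsilon+\delta$, so that $a+b=1+\delta$. With $m(x)=\sum_j x_j$, equation~\eqref{eq:W} becomes
\begin{equation}\label{eq:Wx}
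(Wx)_i=-a\,m(x)+ax_i-b(Hx)_i.
\end{equation}

\subsection{The energy function}\label{sec:energy}

Define
$$g=\theta-a\,m(x),\qquad z_i=\varepsilon x_i+b(Hx)_i\ge0,\qquad y_i=g-z_i.$$
Then~\eqref{eq:network} reads $\dot x_i=\max\{-x_i,y_i\}$. Up to an affine change, the energy function of \cite{HSS} is
\begin{equation}\label{eq:F}
F\od g^2+a\sum_ix_iz_i=\theta g-a\sum_ix_iy_i,\qquad\text{with}\qquad \dot F=-2a\sum_iy_i\dot x_i.
\end{equation}
Since $y_i\dot x_i\ge\dot x_i^2$, the energy strictly decreases away from fixed points. Trajectories are bounded, because $0\le x_i(t)\le\max\{x_i(0),\theta\}$. By LaSalle's principle every limit point is a fixed point, and it is nonzero because $\theta>0$.

\section{Retrieval conditions}\label{sec:retrieval}

In this section $G$ is a general graph. We consider a sequence of graphs and cues, indexed by an infinite set of sizes $n$. Constants do not depend on $n$.

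\begin{proposition}[Retrieval conditions]\label{prop:retrieval}
Let $K=K_n\to\infty$, and put $\kappa_i=(N_i-\min_jN_j)/K$. Suppose there are constants $\eta,c_0>0$, a constant integer $L\ge3$, numbers $d_n\to\infty$, and sets of neurons $A_0\supseteq A_1\supseteq\dots\supseteq A_L$ such that:
\begin{itemize}
\item[(i)] (margin condition) For $1\le\ell\le L$, each $j\in R(A_\ell)$ has at least $d_n$ rivals $i\in A_{\ell-1}$ with $\kappa_i\le\kappa_j-3\eta$.
\item[(ii)] (score condition) Every $i\in A_0$ has $\kappa_i\le(L-2)\eta$, and at least $c_0n$ neurons of $A_L$ have $\kappa_i\le\eta/2$.
\item[(iii)] (covering condition) Only $o(n)$ neurons lie outside $A_L\cup R(A_L)$.
\end{itemize}
Then for all large $n$, the pattern $\tau$ retrieved from $1_S$ satisfies $A_L\subseteq\tau$ and $\tau\cap R(A_L)=\emptyset$.
\end{proposition}

\noindent For the rest of the section we assume these hypotheses, take $n$ large, and write $A=A_L$.

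\subsection{A monotone form of the dynamics}

We first subtract the decaying cue, rescale, and shift the clock. Define $t_0$ by $e^{t_0}=\theta/(bnK)$, so that $t_0\to-\infty$, and for $t\ge t_0$ let
$$X(t)\od\frac{e^{t-t_0}x(t-t_0)-1_S}{bK}.$$
Then $X(t_0)=0$ and
\begin{equation}\label{eq:X0}
\dot X_i=\left[ne^t-I_i+(WX)_i\right]_+,\qquad\text{where}\quad I_i=\frac{a|S\setminus\{i\}|+bN_i}{bK}.
\end{equation}
Put $I_*=\min_iI_i$ and $k_i=I_i-I_*\ge0$. Note that $0\le I_*=o(n)$ and $|k_i-\kappa_i|\le a/(bK)$. Using~\eqref{eq:Wx}, we obtain
\begin{equation}\label{eq:X}
\dot X_i=\left[\Lambda-k_i+aX_i-b(HX)_i\right]_+,\qquad \Lambda(t)\od ne^t-I_*-a\sum_jX_j(t).
\end{equation}

Each $X_i$ is nondecreasing, and the common drive $\Lambda$ is continuously differentiable. Call $j$ {\it silent} at time $t$ if $X_j(t)=0$. A silent neuron stays silent as long as $\Lambda\le k_j+b(HX)_j$, since then $\dot X_j\le aX_j$. For a constant $\lambda>0$, let $T(\lambda)$ be the first time at which $\Lambda=\lambda$. As $\Lambda(t_0)\le\theta/(bK)<\lambda$, we have $\Lambda\le\lambda$ on $[t_0,T(\lambda)]$.

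Our first lemma shows that a small set of neurons cannot carry much of the activity.

\begin{lemma}\label{lem:bounds}
We have $a\sum_iX_i(t)\le2ne^t$ for all $t\geq t_0$. For each constant $\lambda>0$, the time $T(\lambda)$ is bounded above by a constant, and the following hold uniformly on $[t_0,T(\lambda)]$:
\begin{itemize}
\item[(a)] If $U\subseteq[n]$ has size $o(n)$, then $\sum_{i\in U}X_i=o(n)$ and $\sum_{i\in U}\dot X_i=o(n)$.
\item[(b)] $\Lambda\ge-o(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:X0}, $\dot X_i\le[ne^t-a\sum_{j\ne i}X_j]_+$. Hence $X_i\le ne^t$, and every $\dot X_i$ vanishes when $a\sum_jX_j\ge2ne^t$. This gives the first claim.

Extend $X$ by zero to times before $t_0$. Up to time $T(\lambda)$ we have $\dot X_i\le\lambda+aX_i$, so $X_i(t)\le e^{a(t-s)}(X_i(s)+\lambda/a)$ for $s\le t\le T(\lambda)$. Sum over a nonempty set $U$, use the first claim at time $s$, and choose $e^s=|U|/n$. The result is
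\begin{equation}\label{eq:small}
\frac an\sum_{i\in U}X_i(t)\le(2+\lambda)\,e^{at}\left(\frac{|U|}{n}\right)^{\varepsilon}.
\end{equation}
If this choice of $s$ exceeds $t$, then~\eqref{eq:small} follows directly from the first claim. Taking $U=[n]$ and using the definition of $\Lambda$, we find $e^t\le(2+\lambda)e^{at}+o(1)$ on $[t_0,T(\lambda)]$. Since $a<1$, this bounds $T(\lambda)$. Part (a) now follows from~\eqref{eq:small} and $\dot X_i\le\lambda+aX_i$.

For (b), observe that when $\Lambda\le-a\max_iX_i$, all $\dot X_i$ vanish and $\dot\Lambda>0$. As $\max_iX_i$ is nondecreasing, $\Lambda(t)\ge\min\{\Lambda(t_0),-a\max_iX_i(t)\}$. Here $\Lambda(t_0)\ge-I_*$, and $\max_iX_i=o(n)$ by~\eqref{eq:small}.
\end{proof}

Next we show that $\Lambda$ cannot pass two levels at nearly the same time. This gives neurons with lower scores a head start.

\begin{lemma}\label{lem:nojump}
Let $\lambda\ge\eta$ be a constant, and let $T=T(\lambda+\eta)$. There is a constant $\zeta>0$ such that, if all of $R(A)$ is silent at time $T$, then $T-\zeta\ge t_0$ and $\Lambda\ge\lambda+\eta/2$ on $[T-\zeta,T]$.
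\end{lemma}

\begin{proof}
For $i\in A$ and $t\le T$ we have $\dot X_i=[\Lambda-k_i+aX_i]_+$. By (ii), there is a set $A'\subseteq A$ of at least $c_0n$ neurons with $k_i\le\eta$. Since $T$ is a first passage time, $\dot\Lambda(T)\ge0$, which means
$$a\sum_i\dot X_i(T)\le ne^T.$$
Each $i\in A'$ has $\dot X_i(T)\ge\eta$, so $T$ is bounded below as well as above.

Suppose $t\le T$ and $\Lambda(t)\le\lambda+\eta/2$. Because $X_i$ is nondecreasing, $\dot X_i(t)\le\dot X_i(T)$ for $i\in A$, and $\dot X_i(t)\le\dot X_i(T)-\eta/2$ for $i\in A'$. The neurons in $R(A)$ contribute nothing to $\sum_i\dot X_i(t)$. The remaining neurons contribute $o(n)$, by (iii) and Lemma~\ref{lem:bounds}(a). Therefore
$$\dot\Lambda(t)\ge n\left(e^t-e^T+ac_0\eta/2-o(1)\right).$$
Choose a constant $\zeta>0$ with $2\zeta e^T\le ac_0\eta/4$. On $[T-2\zeta,T]$ we then have $\dot\Lambda\ge nac_0\eta/5$ whenever $\Lambda\le\lambda+\eta/2$. By Lemma~\ref{lem:bounds}(b), $\Lambda$ is at least $\lambda+\eta/2$ by time $T-2\zeta+o(1)$, and it cannot fall below this level again before $T$.
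\end{proof}

\begin{lemma}\label{lem:layers}
Let $T_\ell=T((\ell+1)\eta)$. There is a constant $\mu>0$ such that, for $1\le\ell\le L-1$:
\begin{itemize}
\item[(a)] All of $R(A_\ell)$ is silent at time $T_\ell$.
\item[(b)] $X_i(T_\ell)\ge\mu$ for each $i\in A_\ell$ with $k_i\le\ell\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
First, (a) implies (b). Since $R(A)\subseteq R(A_\ell)$, Lemma~\ref{lem:nojump} applies with $\lambda=\ell\eta$. The rivals of a neuron $i$ as in (b) are silent, so $\dot X_i\ge\eta/2$ on $[T_\ell-\zeta,T_\ell]$. We take $\mu$ to be the least of the finitely many constants $\zeta\eta/2$.

We prove (a) by induction. By (i), each $j\in R(A_1)$ has $k_j\ge2\eta$, and so is silent at time $T_1$. Assume (a) and (b) for $\ell$, and let $j\in R(A_{\ell+1})\subseteq R(A_\ell)$. Then $j$ is silent at time $T_\ell$. If $k_j\ge(\ell+2)\eta$, it stays silent until $T_{\ell+1}$. Otherwise, (i) gives $d_n$ rivals $i\in A_\ell$ with $k_i\le k_j-2\eta\le\ell\eta$. On $[T_\ell,T_{\ell+1}]$ we then have $b(HX)_j\ge b\mu d_n\ge(\ell+2)\eta\ge\Lambda$, so again $j$ stays silent.
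\end{proof}

\subsection{Proof of Proposition~\ref{prop:retrieval}}

So far we have followed the trajectory only while $\Lambda$ is bounded. To finish, we show that the rivals of $A$ stay silent forever. This is where we need $\delta>0$.

\begin{proof}[Proof of Proposition~\ref{prop:retrieval}]
Let $t^*$ be the supremum of the times at which all of $R(A)$ is silent, and let $u(t)=\min_{i\in A}X_i(t)$. By Lemma~\ref{lem:layers} and (ii), we have $t^*\ge T_{L-1}$, and $X_i(T_{L-1})\ge\mu$ for every $i\in A_{L-1}$.

For $i\in A$ and any $j$, equation~\eqref{eq:X} gives $\dot X_j-\dot X_i\le L\eta+a[X_j-X_i]_+$ up to time $t^*$. Hence
\begin{equation}\label{eq:excess}
X_j(t)-X_i(t)\le e^{at}\big(X_j(0)+L\eta/a\big)\qquad\text{for } 0\le t\le t^*.
\end{equation}

Suppose that $t^*<\infty$ for infinitely many $n$, and restrict to these $n$. Some $j\in R(A)$ must have $\Lambda\ge k_j+b(HX)_j$ at time $t^*$, since otherwise $R(A)$ would stay silent a little longer. This neuron has a rival in $A$, and $d_n$ rivals in $A_{L-1}$. Thus $\Lambda(t^*)\ge b\max\{u(t^*),\mu d_n\}$. Let $t\le t^*$ be the first time at which $\Lambda$ takes the value $\Lambda(t^*)$. Since $u$ is nondecreasing,
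$$\dot\Lambda(t)\ge0,\qquad\Lambda(t)\ge bu(t),\qquad\Lambda(t)\to\infty.$$
The first of these gives
$$ne^t\ge a\sum_{i\in A}\dot X_i(t)\ge a|A|\big(\Lambda(t)-L\eta+au(t)\big).$$
As $|A|\ge c_0n$, it follows that $t\to\infty$ and $\Lambda(t)=O(e^t)$. Using $\Lambda(t)\ge bu(t)$ and $a+b=1+\delta$, we also obtain
\begin{equation}\label{eq:upper}
a|A|\,u(t)\le\frac{1+o(1)}{1+\delta}\,ne^t.
\end{equation}
On the other hand, choose $i\in A$ with $X_i(t)=u(t)$, and sum~\eqref{eq:excess} over $j\notin R(A)$. By (iii) and Lemma~\ref{lem:bounds},
$$a\sum_jX_j(t)\le a(|A|+o(n))\,u(t)+(2+L\eta)\,ne^{at}.$$
Consequently,
$$ne^t=\Lambda(t)+I_*+a\sum_jX_j(t)\le(1+o(1))\,a|A|\,u(t)+o(ne^t),$$
which contradicts~\eqref{eq:upper}.

So $t^*=\infty$ for all large $n$. Fix such an $n$, and return to the original variables. For $j\in R(A)$ we have $x_j(t)=e^{-t}x_j(0)\to0$. For $i\in A$ and any $j$, inequality~\eqref{eq:excess} gives $x_j(t)-x_i(t)\le O(e^{-\varepsilon t})$. Hence $x_i^*$ is a largest coordinate of the nonzero vector $x^*$, and $i\in\tau$.
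\end{proof}

\section{A geometric lemma and Proposition~\ref{prop:shape}}\label{sec:geometry}

We now apply Proposition~\ref{prop:retrieval} to place fields. This section is deterministic. Fix $p$ with $\dist(p,\partial Q)>r$, and consider a sequence of centers $c_1,\dots,c_n\in Q$ and cues $S$, again indexed by an infinite set of $n$. Let $\rho=\rho_n\to0$ be a length scale with
$$K\od n\rho^{3/2}\to\infty.$$
We magnify the boundary of $D$ by writing
$$c_i=p+(r+\rho h_i)\,\omega_i,\qquad\omega_i\in\Sph,\quad h_i\ge-r/\rho.$$
In these coordinates $\sigma=\{i\mid h_i\le0\}$. We make three assumptions.
\begin{itemize}
\item[(P1)] The measure with mass $1/n$ at each $c_i$ converges weakly to Lebesgue measure on $Q$. The measure with mass $1/(n\rho)$ at each $(\omega_i,h_i)$ converges vaguely to $r\,d\omega\,dh$ on $\Sph\times\RR$.
\item[(P2)] For all constants $M,\gamma>0$, the number of $i$ with $\|\omega_i-\omega\|\le\gamma\sqrt\rho$ and $|h_i-h|\le\gamma$ tends to infinity, uniformly in $\omega\in\Sph$ and $|h|\le M$.
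\item[(P3)] There are numbers $\nu_n$, a constant $C>0$ and a continuous function $\xi:Q\to\RR$ such that, for each constant $M>0$ and uniformly in $i$,
\begin{align*}
(N_i-\nu_n)/K&=\xi(c_i)+C[h_i]_+^{3/2}+o(1)&&\text{if } h_i\le M,\\
(N_i-\nu_n)/K&\ge\xi(c_i)+CM^{3/2}-o(1)&&\text{if } h_i>M.
\end{align*}
\end{itemize}
Let $\bar p=|\sigma|^{-1}\sum_{i\in\sigma}c_i$ be the centroid of the codeword, and define the continuous odd function
\begin{equation}\label{eq:f}
f(\omega)\od\left(\frac{\xi(p-r\omega)-\xi(p+r\omega)}{C}\right)\sg{2/3}.
\end{equation}
The next result says that the retrieved pattern is the disk $D$ with its boundary displaced by $\rho f$.

\begin{proposition}\label{prop:shape}
Assume (P1)--(P3). For each $s>0$ and all large $n$,
\begin{equation}\label{eq:sandwich}
\{i\mid h_i\le f(\omega_i)-s\}\subseteq\tau\subseteq\{i\mid h_i<f(\omega_i)+s\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:limits}
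\frac{\hat p-\bar p}{\rho}-\frac1\pi\int_{\Sph}f(\omega)\,\omega\,d\omega\to0,\qquad
\frac{|\tau\triangle\sigma|}{n\rho}-r\int_{\Sph}|f(\omega)|\,d\omega\to0.
\end{equation}
\end{proposition}

The proof uses the fact that rivals near $\partial D$ are almost antipodal, which also underlies the clique counts in \cite{Yamaji}. It can be read off from the identity
\begin{equation}\label{eq:dist}
\|c_i-c_j\|^2=\big(2r+\rho(h_i+h_j)\big)^2-(r+\rho h_i)(r+\rho h_j)\,\|\omega_i+\omega_j\|^2.
\end{equation}
For $s>0$, define the inner and outer sets
$$A(s)=\{i\mid h_i\le f(\omega_i)-s\},\qquad E(s)=\{j\mid h_j\ge f(\omega_j)+s\}.$$

\begin{lemma}\label{lem:rivals}
Fix $0<s<s'$. There are numbers $d_n\to\infty$ such that, for all large $n$:
\begin{itemize}
\item[(a)] $R(A(s'))\subseteq E(s)$.
\item[(b)] Each $j\in E(s')$ has at least $d_n$ rivals $i\in A(s)$ with $(N_j-N_i)/K\ge Cs^{3/2}/2$.
\end{itemize}
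\end{lemma}

\begin{proof}
All error terms below are uniform in $i$ and $j$.

(a) Let $j$ be a rival of $i\in A(s')$. By~\eqref{eq:dist}, $h_i+h_j>0$. We may assume $h_j<\|f\|_\infty+s$, as otherwise $j\in E(s)$. Then $h_i$ and $h_j$ are both bounded, and~\eqref{eq:dist} forces $\|\omega_i+\omega_j\|^2=O(\rho)$. Since $f$ is odd and uniformly continuous,
$$h_j>-h_i\ge-f(\omega_i)+s'=f(\omega_j)+s'-o(1).$$
Thus $j\in E(s)$.

(b) Write $\omega=\omega_j$. Choose $0<\gamma\le(s'-s)/4$ with $r\gamma^2<s'-s$, and consider the neurons $i$ with
$$\|\omega_i+\omega\|\le\gamma\sqrt\rho,\qquad\left|h_i+f(\omega)+\frac{s+s'}2\right|\le\gamma.$$
By (P2), their number tends to infinity. They lie in $A(s)$, because $f(\omega_i)=-f(\omega)+o(1)$. Since $\omega_i\cdot\omega<0$, lowering $h_j$ to $f(\omega)+s'$ can only decrease $\|c_i-c_j\|$. So~\eqref{eq:dist} gives
$$\|c_i-c_j\|^2\ge4r^2+\rho\big(r(s'-s)-r^2\gamma^2-o(1)\big)>4r^2,$$
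and these neurons are rivals of $j$.

It remains to compare scores. Put $\phi(\omega,h)=\xi(p+r\omega)+C[h]_+^{3/2}$, which is nondecreasing in $h$, and let $h=f(\omega)+s$. Apply (P3) with a constant $M>\|f\|_\infty+s'$ so large that $\min\xi+CM^{3/2}$ exceeds $\max\xi+C(\|f\|_\infty+s)^{3/2}$. Whether or not $h_j\le M$, we obtain
$$(N_j-\nu_n)/K\ge\phi(\omega,h)-o(1),\qquad(N_i-\nu_n)/K\le\phi(-\omega,-h)+o(1).$$
By~\eqref{eq:f},
$$\phi(\omega,h)-\phi(-\omega,-h)=C\left((f(\omega)+s)\sg{3/2}-f(\omega)\sg{3/2}\right)\ge2C(s/2)^{3/2},$$
as the middle expression is smallest when $f(\omega)=-s/2$. This exceeds $Cs^{3/2}/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
Fix $s>0$, and define $\eta$ by $3\eta=C(s/2)^{3/2}/2$. We check the hypotheses of Proposition~\ref{prop:retrieval}.

Taking $M$ large in (P3) shows that $\min_j(N_j-\nu_n)/K\ge\min_D\xi-o(1)$, and that $(N_i-\nu_n)/K$ is bounded above on $A(s/2)$. So there is a constant integer $L\ge3$ with $\kappa_i\le(L-2)\eta$ on $A(s/2)$. Let
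$$s_\ell=\frac s2+\frac{\ell s}{4L},\qquad A_\ell=A(s_\ell),\qquad 0\le\ell\le L.$$
The interior of $D$ contains a closed disk on which $\xi\le\min_D\xi+\eta/4$. The neurons centered in this disk lie in $A_L$ and have $\kappa_i\le\eta/2$. By (P1) they make up a positive fraction of all neurons, so (ii) holds.

For (i), let $s''=(s_{\ell-1}+s_\ell)/2$. Lemma~\ref{lem:rivals}(a) gives $R(A_\ell)\subseteq E(s'')$, and part (b), applied to $s_{\ell-1}<s''$, supplies the required rivals in $A_{\ell-1}$. Since $s_L<s$, part (b) also gives $E(s)\subseteq R(A_L)$. Every neuron outside $A_L\cup R(A_L)$ therefore has $|h_i-f(\omega_i)|\le s$. By (P1) there are $(4\pi rs+o(1))n\rho=o(n)$ neurons in this strip, which is (iii). Since $A(s)\subseteq A_L$, Proposition~\ref{prop:retrieval} now yields~\eqref{eq:sandwich}.

As $s$ is arbitrary, $\tau$ differs from $\{i\mid h_i\le f(\omega_i)\}$ in $o(n\rho)$ neurons. The second limit in~\eqref{eq:limits} then follows from (P1). For the first, note that $\bar p\to p$, so $c_i-\bar p=r\omega_i+o(1)$ uniformly on $\tau\triangle\sigma$. Hence, again by (P1),
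$$|\tau|(\hat p-\bar p)=\sum_{i\in\tau\setminus\sigma}(c_i-\bar p)-\sum_{i\in\sigma\setminus\tau}(c_i-\bar p)
=n\rho\left(r^2\int_{\Sph}f(\omega)\,\omega\,d\omega+o(1)\right).$$
Dividing by $|\tau|=(\pi r^2+o(1))n$ completes the proof.
\end{proof}

\section{Proof of Theorems~\ref{thm:completion}--\ref{thm:wall}}\label{sec:proofs}

We begin with Theorem~\ref{thm:completion}, which needs only Section~\ref{sec:prelim}. The idea is that the firing rate of the cue bounds the energy, and the energy in turn limits how far inhibition can drop.

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Delete the neurons in $R(S)$, and run the smaller network. Here the neurons of $S$ have no rivals. They share a firing rate $u(t)>0$, with $\dot u=\max\{-u,g-\varepsilon u\}$, and comparison with this equation gives $x_i\le u$ for all $i$. We will show that
\begin{equation}\label{eq:goal}
g(t)<bu(t)\qquad\text{for all } t\ge0.
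\end{equation}

The assumption on $u_0$ says that $g(0)\le\varepsilon u(0)$. If $g(0)<0$, then the neurons outside $S$ stay at zero and $\dot u\le-\varepsilon u$ until $g=0$, which takes finite time. Restarting the clock, we may assume $0\le g(0)\le\varepsilon u(0)$. When $g\le0$, all $\dot x_i\le0$ and so $\dot g\ge0$. Thus $g\ge0$, or equivalently $a\,m(x)\le\theta$, at all times.

Let $\gamma=8\varepsilon/7$, so that $\gamma<2$ and $\varepsilon+\gamma/8=\gamma$. We claim that
\begin{equation}\label{eq:Fu}
F\le\gamma\theta u\qquad\text{for all } t\ge0.
\end{equation}
At $t=0$ we have $F=g^2+\varepsilon u(\theta-g)\le\varepsilon\theta u$. Next, for each $i$,
$$2y_i\dot x_i\ge-\gamma x_iy_i-\gamma^2ux_i/8.$$
If $\dot x_i=y_i$, this follows by completing the square and using $x_i\le u$. Otherwise $\dot x_i=-x_i$ and $y_i<0$, and it follows from $\gamma<2$. Summing over $i$ and using~\eqref{eq:F}, we get $-\dot F\ge\gamma(F-\theta g)-\gamma^2\theta u/8$. Together with $\dot u\ge g-\varepsilon u$, this gives
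$$\frac d{dt}(\gamma\theta u-F)\ge\gamma F-\gamma(\varepsilon+\gamma/8)\theta u=-\gamma(\gamma\theta u-F),$$
which proves~\eqref{eq:Fu}.

Now consider a time at which $g\ge bu$. For each $i$,
$$\dot x_i\ge\frac{x_iy_i}u-\frac{x_iz_i}g.$$
Indeed, if $y_i\ge0$ then $\dot x_i=y_i\ge x_iy_i/u$, while if $y_i<0$ then $z_i>g$ and $\dot x_i\ge-x_i\ge-x_iz_i/g$. Summing, and using~\eqref{eq:F} and~\eqref{eq:Fu},
$$-\dot g=a\sum_i\dot x_i\ge\frac{\theta g-F}u-\frac Fg\ge\theta\left(b-\gamma-\frac\gamma b\right)\ge0,$$
where the last inequality is~\eqref{eq:param}. At the same time $\dot u\ge\delta u>0$. So $g-bu$ is strictly decreasing whenever it is nonnegative. It starts out negative, and~\eqref{eq:goal} follows.

Restore the deleted neurons, with firing rate zero. By~\eqref{eq:Wx}, each receives total input at most $g-bu<0$, so we have a solution of the full network. This proves the first assertion. At a limit point, the neurons of $S$ have the largest firing rate, so $S\subseteq\tau$. Finally, if $S$ lies in a unique maximal clique, then the smaller network is exactly that clique. At any of its fixed points all rates equal $[g/\varepsilon]_+$, so the whole clique is retrieved.
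\end{proof}

We now return to the random model of Section~\ref{sec:decoder}. The following lemma transfers Proposition~\ref{prop:shape} to this setting. It allows $\beta$ to depend on $n$.

\begin{lemma}\label{lem:random}
Let $\rho\to0$ and $K/\log n\to\infty$. Suppose that (P3) holds with error terms tending to zero in probability, and with $\xi$ replaced by random continuous functions $\xi_n$ that are tight in the uniform norm. Let $f_n$ be given by~\eqref{eq:f} for $\xi_n$. Then~\eqref{eq:limits} holds in probability, with $f_n$ in place of $f$.
\end{lemma}

\begin{proof}
Assumption (P1) holds in probability by Chebyshev's inequality, since $n\rho\to\infty$. For given $M$ and $\gamma$, there is a grid of $O(\rho^{-1/2})$ cells, each holding an expected number $\Omega(K)$ of centers, such that every region in (P2) contains a cell. So (P2) holds in probability, by the Chernoff bound and a union bound.

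It suffices to check (P1)--(P3) for countably many test functions and values of $M$ and $\gamma$. A diagonal argument therefore gives events $\mathcal E_n$, with $\PP(\mathcal E_n)\to1$, such that (P1), (P2), and (P3) with $\xi_n$ hold along every sequence of outcomes chosen from the $\mathcal E_n$.

Suppose that for some $s>0$ and infinitely many $n$, one of the differences in~\eqref{eq:limits} exceeds $s$ in norm with probability at least $s$. Choose a compact set of functions that contains each $\xi_n$ with probability at least $1-s/2$. For infinitely many $n$, we can then pick an outcome in $\mathcal E_n$ for which $\xi_n$ lies in this set and the difference exceeds $s$. Along a subsequence, $\xi_n$ converges uniformly, and hence so does $f_n$. This contradicts Proposition~\ref{prop:shape}.
\end{proof}

To verify (P3), write $N_i=N(c_i)$, where $N(c)=|\{j\in S\mid\|c_j-c\|>2r\}|$. Let $V(c)$ be the area of $D\setminus B(c,2r)$, and recall that $w(c)$ is the area of $B(c,2r)\setminus Q$. With $\nu_n=n\beta(1-4\pi r^2)$, we have
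\begin{equation}\label{eq:N}
N(c)=\nu_n+n\beta\,w(c)+n(\alpha-\beta)V(c)+\sqrt n\,\Xi_n(c),
\end{equation}
where $\Xi_n(c)=(N(c)-\EE N(c))/\sqrt n$. We need three facts.

First, $V$ vanishes on $D$ and is nondecreasing in $\|c-p\|$. If $\|c-p\|=r+t$ with $t\downarrow0$, then $D\setminus B(c,2r)$ is a thin cap, whose thickness at lateral offset $y=O(\sqrt t)$ is $[t-y^2/(4r)]_++O(t^2)$. Integrating in $y$ gives $V(c)\sim\frac83\sqrt r\,t^{3/2}$. Thus, uniformly in $i$,
\begin{equation}\label{eq:V}
\frac{nV(c_i)}K=\tfrac83\sqrt r\,[h_i]_+^{3/2}+o(1)\ \text{ if } h_i\le M,\qquad
\frac{nV(c_i)}K\ge\tfrac83\sqrt r\,M^{3/2}-o(1)\ \text{ if } h_i>M.
\end{equation}

Second, $\Xi_n$ is the empirical process of the independent, identically distributed pairs $(c_j,(1_S)_j)$, indexed by a Vapnik--Chervonenkis class of sets. By \cite[Sections 2.5, 2.6 and 2.14]{vdVW}, $\EE\sup_c|\Xi_n(c)|$ is bounded by a constant independent of $n$, $\alpha$ and $\beta$. Moreover, for fixed $\alpha$ and $\beta$, the process $\Xi_n$ converges weakly in the uniform norm to a centered Gaussian process with the same covariance. The limit has continuous paths, since $\Xi_n(c)-\Xi_n(c')$ has variance $O(\|c-c'\|)$.

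Third, $\sum_{i\in\sigma}(c_i-p)$ is a sum of $n$ independent centered vectors, each with covariance $\pi r^4I/4$, and $|\sigma|/n\to\pi r^2$ in probability. By the central limit theorem,
\begin{equation}\label{eq:clt}
\sqrt n(\bar p-p)\Rightarrow\mathcal N\big(0,I/(4\pi)\big).
\end{equation}

The three decoder theorems correspond to three choices of the scale $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Take $\rho=n^{-1/3}$, so that $K=\sqrt n$. Let $\xi$ be the Gaussian limit of $\Xi_n$, and let $\xi_n$ be the piecewise linear interpolation of $\Xi_n$ on a triangulated grid of mesh $1/n$. As $\xi$ is continuous, $\|\xi_n-\Xi_n\|_\infty\to0$ in probability and $\xi_n\Rightarrow\xi$. The function $w$ is nonnegative, and it vanishes near $D$ because $\dist(p,\partial Q)>3r$. By~\eqref{eq:N} and~\eqref{eq:V}, Lemma~\ref{lem:random} applies with $C=\frac83(\alpha-\beta)\sqrt r$.

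To identify the limit of $f_n$, observe that
$$N(p-r\omega)-N(p+r\omega)=\sum_{j\in S}\psi_\omega(c_j),\qquad\text{where}\quad\psi_\omega=1_{B(p+r\omega,2r)}-1_{B(p-r\omega,2r)}.$$
Both disks contain $D$ and lie in $Q$. So $\psi_\omega$ vanishes on $D$ and has integral zero over $Q$. The process $\xi(p-r\omega)-\xi(p+r\omega)$ therefore has covariance $\beta\int\psi_\omega\psi_{\omega'}$, which is $\beta r^2$ times~\eqref{eq:cov}. It follows that, in the uniform norm,
$$f_n\Rightarrow\left(\frac{r\sqrt\beta}{C}\,Z\right)\sg{2/3}=\chi Z\sg{2/3}.$$
By~\eqref{eq:clt}, $n^{1/3}(\bar p-p)\to0$ in probability. Both limit laws now follow from Lemma~\ref{lem:random}. The last assertion is Lemma~\ref{lem:nondeg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
Take $\rho=n^{-2/3}\log n$, so that $K=(\log n)^{3/2}$. Given $c_i$, the score $N_i$ is binomial with parameters $n-1$ and $\alpha V(c_i)$. By Bernstein's inequality, with probability tending to one, all $i$ satisfy
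$$|N_i-n\alpha V(c_i)|=O\left(\sqrt{nV(c_i)\log n}+\log n\right)=o\big(K+nV(c_i)\big).$$
By~\eqref{eq:V}, Lemma~\ref{lem:random} applies with $\nu_n=0$, $\xi_n=0$ and $C=\frac83\alpha\sqrt r$. Hence $(\hat p-\bar p)/\rho\to0$ in probability. Since $\rho=o(n^{-1/2})$, the theorem follows from~\eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
If the double limit were not zero, the probability would stay bounded away from zero along some sequence of pairs $(\beta,n)$ with $\beta\to0$, $n$ increasing, and $n\ge\beta^{-4}$. Along such a sequence take $\rho=\beta^{2/3}$, so that $K=n\beta\ge n^{3/4}$. Then $\sqrt n\,\|\Xi_n\|_\infty/K\to0$ in probability. By~\eqref{eq:N} and~\eqref{eq:V}, Lemma~\ref{lem:random} applies with $\xi_n=w$ and $C=\frac83\alpha\sqrt r$. It gives $(\hat p-\bar p)/\rho\to v(p)$ in probability. As $(\bar p-p)/\rho\to0$ in probability by~\eqref{eq:clt}, we have a contradiction. The claim about the direction of $v(p)$ is Lemma~\ref{lem:direction}, and the last assertion follows on taking $s=\|v(p)\|/2$.
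\end{proof}

\begin{remark}\label{rem:better}\normalfont
Fix $\beta<\alpha$ and $p$ with $\dist(p,\partial Q)>r$. Let $\tilde p\in Q$ maximize the number of $j\in S$ with $c_j\in B(\tilde p,r)$. The expected count at $p$ exceeds that at $c$ by at least $n(\alpha-\beta)\operatorname{area}(D\setminus B(c,r))$, which is at least a constant times $n\|c-p\|$. The fluctuations are $O(\sqrt n)$ in probability, uniformly in $c$, by the empirical process bound above. So $\|\tilde p-p\|=O(n^{-1/2})$ in probability. The larger errors in Theorems~\ref{thm:cube} and~\ref{thm:wall} are thus introduced by the network decoder.
\end{remark}

\section{Appendix}

\subsection{The limit law in Theorem~\ref{thm:cube}}

In this appendix we write the coordinates of $\omega\in\Sph$ as $(\omega^1,\omega^2)$, and similarly for other vectors in the plane.

\begin{lemma}\label{lem:nondeg}
The vector $Y=\int_{\Sph}Z(\omega)\sg{2/3}\,\omega\,d\omega$ is almost surely nonzero, and it is not Gaussian.
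\end{lemma}

\begin{proof}
The covariance~\eqref{eq:cov} depends only on $\omega\cdot\omega'$, and it has the same sign as $\omega\cdot\omega'$ because $\Phi$ is strictly decreasing on $[0,2]$. Let $J=\int Z(\omega)\,\omega^1d\omega$. By symmetry, $\EE\,Z(\omega)J=\lambda\omega^1$ for a constant $\lambda$, and the sign property gives $\lambda>0$. Thus $J$ has variance $\pi\lambda>0$, and the process $Z(\omega)-J\omega^1/\pi$ is independent of $J$. Given this process, $Y^1$ is a strictly increasing function of $J$. So $Y^1$ has no atoms.

Next, $\|Y\|\le2\pi\|Z\|_\infty^{2/3}$, and the supremum of a continuous Gaussian process on a compact set has sub-Gaussian tails. Hence $\PP(\|Y\|>t)\le e^{-\Omega(t^3)}$ as $t\to\infty$. This is impossible if $Y^1$ is a nonconstant Gaussian variable.
\end{proof}

\subsection{The direction of the bias in Theorem~\ref{thm:wall}}

By the symmetries of the square, it is enough to consider the left wall.

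\begin{lemma}\label{lem:direction}
If $\dist(p,\partial Q)>r$ and $p^1<3r$, then the first coordinate of $v(p)$ is positive.
\end{lemma}

\begin{proof}
Fix $c^2\in[0,1]$. The derivative of $w$ with respect to $c^1$ is the length of the right wall inside $B(c,2r)$, minus that of the left wall. As a function of $c^1$, therefore, $w$ is symmetric about $1/2$, strictly decreasing on $[0,2r]$, and constant on $[2r,1-2r]$. In particular, it is a nondecreasing function of $|c^1-1/2|$.

Let $\Delta(\omega)=w(p-r\omega)-w(p+r\omega)$. Since $p^1<1/2$, for $\omega^1>0$ we have
$$\Delta(\omega^1,\omega^2)+\Delta(\omega^1,-\omega^2)=\sum_\pm\Big(w(p^1-r\omega^1,\,p^2\pm r\omega^2)-w(p^1+r\omega^1,\,p^2\pm r\omega^2)\Big)\ge0.$$
The inequality is strict near $\omega=(1,0)$, because $p^1-r<2r<p^1+r<1-2r$. For real $y$ and $y'$, the sum $y\sg{2/3}+(y')\sg{2/3}$ has the same sign as $y+y'$. So $\Delta(\omega)\sg{2/3}\,\omega^1$ has positive integral over the half circle $\omega^1>0$. As $\Delta$ is odd, the other half circle contributes the same amount.
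\end{proof}

\end{document}
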